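# SQUAREM on Ill-Posed Linear Problems: Sharp Source Conditions and a Comparison with the EM Algorithm

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We study the squared extrapolation methods (SQUAREM) for the linear EM mapping $F(x)=x-Ax+b$ on a Hilbert space. Here $A$ is self-adjoint and injective, $0\le A\le I$, and the spectrum may reach zero. Suppose that a fixed point exists and that the initial error lies in the range of $A^\nu$, $\nu\ge0$. We prove that squared reduced rank extrapolation of order $k$ converges on all such problems if and only if $\nu\ge k-1$. For squared minimal polynomial extrapolation the condition is $\nu\ge k-\frac12$. Below these thresholds the iterates can be unbounded. At or above them, the error in the corresponding source norm never exceeds that of EM at equal cost. For the first order reduced rank and hybrid schemes, this comparison holds in the ordinary norm from every starting value. With noisy data, these two schemes can be stopped so that their error is within an absolute factor of the bias plus the noise error of any prescribed EM iterate.

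## 2 Introduction

Let $H$ be a real Hilbert space, and let

$$F(x)=x-Ax+b,\qquad A=A^*,\quad 0\le A\le I,\quad A\text{ injective}.\tag{1}$$

This is an EM mapping for linear image reconstruction under Gaussian noise. If $F$ has a fixed point $x^*$, its iterates converge to $x^*$ from every starting value. This holds even if the problem is *ill-posed*, that is, if $A^{-1}$ is unbounded.

Varadhan and Roland [10] accelerate EM by applying an extrapolation step twice in each cycle. They obtain the minimal polynomial scheme SqMPE1, the reduced rank scheme SqRRE1 and the hybrid SqHyb1, and they suggest versions of higher order $k$. Their tomography experiment differs from their other examples in two ways. SqMPE1, which was often the fastest scheme elsewhere, lost to both SqRRE1 and SqHyb1. Also, the accelerated schemes began to fit the noise sooner than EM did.

This leads to our question: *which squared schemes can safely replace EM on an ill-posed problem?* A replacement should converge whenever EM does. It should also not jump from a blurred image to a noisy one when EM passes through a good image in between.

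We answer the question for Eq. 1, in exact arithmetic and without restarts or other safeguards. Write $e_n=x_n-x^*$, and put $\|e\|_\nu=\|A^{-\nu}e\|$ for $e$ in the range $\mathcal R(A^\nu)$. Define

$$\nu_k=k-\tfrac12\ \text{ for SqMPE}k,\qquad \nu_k=k-1\ \text{ for SqRRE}k.\tag{2}$$

Our results are as follows.

1. If $e_0\in\mathcal R(A^\nu)$ with $\nu\ge\nu_k$, the scheme is never behind EM in $\|\cdot\|_\nu$ (Theorem 4.1). The same holds for SqHyb1 for every $\nu\ge0$ (Theorem 4.3).
2. For each $0\le\nu<\nu_k$ there are $A$ and $e_0\in\mathcal R(A^\nu)$ for which the iterates are unbounded (Theorem 5.1).
3. SqRRE1 and SqHyb1 do not jump over a good reconstruction, up to an absolute constant, whatever the image and the noise (Theorem 6.1).

The closest earlier convergence results concern positive definite matrices, with condition number $\kappa$. SqMPE1 is then the Cauchy–Barzilai–Borwein method, which Raydan and Svaiter [8] proved to be Q-linearly convergent in $\|\cdot\|_{1/2}$. Lepage-Saucier [6] extended their argument to SqRRE1 and to higher powers of a single linear factor, with contraction factor $(1-1/\kappa)^{1/2}$. Theorem 4.1 gives the factor $(1-1/\kappa)^{2k}$ at every order $k$, and it remains informative when $\kappa=\infty$. Gu [2, 3] proves superlinear convergence for methods that reuse steplengths, when the dimension is small relative to the amount of reuse. Squared schemes were applied further to tomography in [9].

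For early stopping, the closest work is that of Hucker and Reiß [4] on conjugate gradients. They interpolate between iterates to prevent overshooting, and compare the prediction error with that of gradient flow under a condition on the singular values. Their reconstruction rates under Gaussian noise assume a source condition and polynomial spectral decay. Theorem 6.1 bounds the reconstruction error of an actual iterate and needs none of these assumptions.

## 3 Background and Basic Results

### 3.1 The Linear EM Algorithm

Suppose that $y\sim N(Kx,\sigma^2I)$, with $K$ scaled so that $\|K\|\le1$. Introduce missing data $z\sim N(x,\sigma^2I)$, with $y\mid z\sim N(Kz,\sigma^2(I-KK^*))$. The EM update is $x+K^*(y-Kx)$ [1], which is Landweber's iteration [5]. It has the form of Eq. 1 with $A=K^*K$. None of our methods changes the component of $x$ in the null space of $K$, so we discard that component and take $A$ injective.

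Put $J=I-A$. The EM error after $m$ steps is $J^me_0$, and $J^m\to0$ strongly. The *spectral measure* of $u\in H$ is the measure $\mu$ on $(0,1]$ for which $\langle f(A)u,u\rangle=\int f\,d\mu$.

### 3.2 Squared Methods of Order $k$

Let $r_n=F(x_n)-x_n$. A one-step scheme of order $k$ replaces $r_n$ by $p_n(A)r_n$, where $\deg p_n\le k$ and $p_n(0)=1$. MPE makes this vector orthogonal to $r_n,\dots,A^{k-1}r_n$, and RRE makes it orthogonal to $Ar_n,\dots,A^kr_n$. Thus

$$\int p_nf\,d\rho_n=0\qquad(\deg f<k),\tag{3}$$

where $\rho_n$ is the spectral measure of $r_n$ for MPE, and of $A^{1/2}r_n$ for RRE.

If $\rho_n$ is supported on at most $k$ points, the extrapolation gives the exact solution and the scheme terminates. Otherwise $p_n$ is the $k$-th orthogonal polynomial of $\rho_n$, and it has $k$ simple zeros in $(0,1)$.

Write $p_n(1-z)=\sum_i\gamma_iz^i$. The squared scheme sets $x_{n+1}=\sum_{i,j}\gamma_i\gamma_jF^{i+j}(x_n)$, at a cost of $2k$ evaluations of $F$. Hence

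$$e_{n+1}=p_n(A)^2e_n,\qquad \rho_{n+1}=p_n^4\rho_n.\tag{4}$$

### 3.3 A Comparison Lemma

The following is a form of the classical single-crossing argument.

**Lemma 3.1.** *Let $\mu_{n+1}=f_n\mu_n$ be finite positive measures on $(0,1]$. Suppose that*

$$f_n(\lambda)\le(1-\lambda)^{2m_n}+\psi_n(\lambda),\qquad \int\psi_n\,d\mu_n\le0,$$

*where $m_n\ge0$ and $\psi_n$ is bounded. Suppose also that, for some $\lambda_n\in(0,1]$, $\psi_n\le0$ on $(0,\lambda_n]$ and $\psi_n\ge0$ on $[\lambda_n,1]$. Then every nonincreasing $\omega:(0,1]\to[0,\infty)$ satisfies*

$$\int\omega\,d\mu_n\le\int\omega\,(1-\lambda)^{2(m_0+\dots+m_{n-1})}\,d\mu_0.$$

*Proof.* By monotone convergence we may take $\omega$ bounded. Since $\omega\psi_n\le\omega(\lambda_n)\psi_n$, we have $\int\omega\psi_n\,d\mu_n\le0$. Therefore $\int\omega\,d\mu_{n+1}\le\int\omega(1-\lambda)^{2m_n}d\mu_n$. The new weight is again nonincreasing, so the inequality can be iterated. □

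## 4 Convergence of the Squared Methods

### 4.1 Schemes of Arbitrary Order

**Theorem 4.1.** *Apply SqMPE$k$ or SqRRE$k$ to Eq. 1. Suppose that $x^*$ exists and $e_0\in\mathcal R(A^\nu)$, with $\nu\ge\nu_k$. Unless the scheme has already terminated at $x^*$,*

$$\|e_n\|_\nu\le\|J^{N_n}e_0\|_\nu,\qquad N_n=\frac12\sum_{j<n}\bigl(|p_j'(0)|+3k\bigr)\ge2kn.\tag{5}$$

*In particular, $x_n\to x^*$.*

*Proof.* Let $\mu_n$ be the spectral measure of $A^{-\nu_k}e_n$. For both schemes, $\rho_n=\lambda^{2k+1}\mu_n$ and $\mu_{n+1}=p_n^4\mu_n$.

Fix a cycle and write $p=p_n=\prod_{i=1}^k(1-t_i\lambda)$, where $t=t_1>\dots>t_k>1$. Set

$$g=\frac{p}{1-t\lambda},\qquad d=(t-1)\lambda,\qquad \psi=d^{2k+1}(t\lambda-1)g^2=-d^{2k+1}pg.$$

The test polynomial $g$ is the one used by Nemirovskii [7] for conjugate gradients. Eq. 3 gives $\int\psi\,d\mu_n=0$, and $\psi$ has the sign pattern of Lemma 3.1, with crossing point $1/t$.

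For $1/t\le\lambda\le1$ and every $i$, we have $1-t_i\lambda\le1-\lambda\le d$ and $t_i\lambda-1\le d$. Hence $(t\lambda-1)^3g^2\le d^{2k+1}$, which gives $p^4\le\psi$.

For $0\le\lambda\le1/t$, the numbers $d$ and $1-t_i\lambda$ lie in $[0,1-\lambda]$, and $(1-t\lambda)+d=1-\lambda$. Hence

$$\begin{aligned}
p^4-\psi&=pg\,\bigl[(1-t\lambda)^3g^2+d^{2k+1}\bigr]\\
&\le pg\,(1-\lambda)^{2k-2}\bigl[(1-t\lambda)^3+d^3\bigr]\le pg\,(1-\lambda)^{2k+1}.
\end{aligned}$$

On this interval $g\le(1-\lambda)^{k-1}$, and Bernoulli's inequality gives $p\le(1-\lambda)^{\sum t_i}$.

Since $\sum t_i=|p'(0)|\ge k$, we have shown that $p^4\le(1-\lambda)^{|p'(0)|+3k}+\psi$ on $[0,1]$. Lemma 3.1 with $\omega=\lambda^{-2(\nu-\nu_k)}$ gives Eq. 5. Convergence follows because $\|e_n\|\le\|e_n\|_\nu$ and $J^N\to0$ strongly. □

If $A^{-1}$ is bounded, every starting value satisfies the hypothesis. The schemes are unchanged when $A$ and $b$ are multiplied by a common positive constant, so we may take $\|A\|=1$. Each cycle then contracts $\|e_n\|_\nu$ by a factor of at most $(1-1/\kappa)^{2k}$.

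### 4.2 The Hybrid Scheme

A first order cycle with steplength $t_n$ (written $-\alpha_n$ in [10]) is

$$x_{n+1}=x_n+2t_nr_n+t_n^2v_n,\qquad v_n=F(F(x_n))-2F(x_n)+x_n=-Ar_n.$$

Thus $r_{n+1}=(I-t_nA)^2r_n$. Dropping the index, put

$$t^G=\frac{\|r\|}{\|Ar\|},\qquad w=\frac{\langle r,Ar\rangle}{\|r\|\,\|Ar\|}\in(0,1].$$

SqMPE1 uses $t^M=t^G/w$, and SqRRE1 uses $t^R=wt^G\ge1$. SqHyb1 uses $wt^M+(1-w)t^R=(1+w-w^2)t^G$. The steplength $t^G$ itself was recommended in [11].

Call a steplength *moderate* if

$$1\le t\le\min\{t^M,\ h\,t^G\},\qquad h=\tfrac54.$$

If $r=0$, we take $t=1$. The SqRRE1 and SqHyb1 steplengths and $t^G$ are all moderate. In terms of the spectral measure $\rho$ of $r$, a moderate steplength satisfies

$$\int(t\lambda-1)\,d\rho\le0,\qquad \int(t^2\lambda^2-h^2)\,d\rho\le0.\tag{6}$$

**Lemma 4.2.** *For a moderate $t$ there is a polynomial $\chi$, nondecreasing on $[0,1]$ and vanishing somewhere in $(0,1]$, such that $\int\chi\,d\rho\le0$ and, on $[0,1]$,*

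$$\chi\ge-2t^2,\qquad (1-t\lambda)^4\le(1-\lambda)^{4+(t-1)/3}+\lambda^2\chi(\lambda).$$

*Proof.* By continuity it suffices to consider $\lambda<1$. Put $s=t-1$ and $z=s\lambda/(1-\lambda)$, so that $1-t\lambda=(1-\lambda)(1-z)$. We shall choose $\chi$ so that

$$(1-t\lambda)^4-\lambda^2\chi=(1-\lambda)^4\bigl(1-4z+Bz^2-Dz^3\bigr),\qquad 0<3B^2\le44D.\tag{7}$$

Then $Bz-Dz^2\le11/3$, so the cubic is at most $1-z/3$. By convexity,

$$1-\frac z3\le\Bigl(1+\frac{\lambda}{1-\lambda}\Bigr)^{-s/3}=(1-\lambda)^{s/3},$$

which gives the required inequality.

If $t\le4$, take $\chi=s^3(t\lambda-1)\ge-s^3\ge-2t^2$. Then $\lambda^2\chi=(1-\lambda)^4z^2(z-1)(z+s)$, so $B=6+s$ and $D=3+s$. The inequality $3B^2\le44D$ holds at $s=0$ and $s=3$, and between them by convexity.

If $t>4$, take $\chi=s^4(t^2\lambda^2-h^2)/(t^2-h^2)$. Then $\lambda^2\chi=(1-\lambda)^4z^2(z^2-c_1z-c_2)$, where

$$c_1=\frac{2h^2s}{t^2-h^2},\qquad c_2=\frac{h^2s^2}{t^2-h^2},\qquad c_1+c_2=\frac{h^2(t^2-1)}{t^2-h^2}\le\frac{375}{231}<\frac{13}8.$$

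In particular, $c_1=2(c_1+c_2)/(t+1)<2/3$ and $\chi\ge-c_2s^2\ge-2t^2$. Here $B=6+c_2\le61/8-c_1$ and $D=4-c_1$. The inequality $3(61/8-c_1)^2\le44(4-c_1)$ holds at $c_1=0$ and $c_1=2/3$, and so between them.

In both cases Eq. 6 gives $\int\chi\,d\rho\le0$. □

**Theorem 4.3.** *Suppose that Eq. 1 has a fixed point and that all steplengths are moderate. If $\nu\ge0$ and $e_0\in\mathcal R(A^\nu)$, then*

$$\|e_n\|_\nu\le\|J^{N_n}e_0\|_\nu,\qquad N_n=2n+\frac16\sum_{j<n}(t_j-1).$$

*In particular, $\|x_n-x^*\|\le\|F^{2n}(x_0)-x^*\|\to0$ for every $x_0$.*

*Proof.* Let $\mu_n$ be the spectral measure of $e_n$, so that $\lambda^2\mu_n$ is that of $r_n$. Apply Lemma 3.1 with $\omega=\lambda^{-2\nu}$ and $\psi_n=\lambda^2\chi_n$, where $\chi_n$ is given by Lemma 4.2. □

## 5 Divergence Below the Threshold

Fix SqMPE$k$ or SqRRE$k$, let $0\le\nu<\nu_k$, and put $a=2k+1-2(\nu_k-\nu)$. Then $2\le a<2k+1$, and the measures of Section 3.2 satisfy

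$$\|e_0\|_\nu^2=\int\lambda^{-a}d\rho_0,\qquad \rho_n((0,1])\le\|r_n\|^2\le\|e_n\|^2.\tag{8}$$

### 5.1 A Single Cycle

The source of the instability can be seen in one cycle. Let $A$ be compact, with distinct eigenvalues $\lambda_1>\lambda_2>\dots\to0$ such that $\inf_i\lambda_{i+1}/\lambda_i>0$. For small $\theta$, choose eigenvalues $y_1<\dots<y_k$ of order $\theta$ with $y_{i+1}\ge4y_i$, and put $y_{k+1}=\lambda_1$. Define

$$p=\prod_{i\le k}\Bigl(1-\frac{\lambda}{2y_i}\Bigr),\qquad W=\prod_{i\le k+1}(\lambda-y_i),\qquad \rho_0=\sum_{i\le k+1}\frac{\delta_{y_i}}{|p(y_i)W'(y_i)|}.$$

Both $p$ and $W'$ alternate in sign along the $y_i$. Hence $p\rho_0$ is, up to sign, a divided difference of order $k$, and Eq. 3 holds with $p_0=p$.

Now $\int\lambda^{-a}d\rho_0$ is of order $\theta^{1-k-a}$, while $\rho_1(\{\lambda_1\})$ is of order $\theta^{-3k}$. Therefore $\|e_1\|/\|e_0\|_\nu\to\infty$ as $\theta\to0$. The remaining task is to make this happen infinitely often along a single orbit.

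### 5.2 An Unbounded Orbit

**Theorem 5.1.** *For SqMPE$k$ or SqRRE$k$ and any $0\le\nu<\nu_k$, there are a mapping of the form of Eq. 1, with $A$ diagonal on $\ell^2$ and $b=0$, and a starting value $x_0\in\mathcal R(A^\nu)$, such that the scheme never terminates and $\|r_{2j+1}\|\to\infty$.*

*Proof.* We prescribe the polynomials $p_n$ and then construct a positive measure that generates them. Even cycles will amplify the error near $\lambda=1$, and odd cycles will remove it. Constants implied by $\lesssim$ and $\asymp$, and the constants $C_i$, depend only on $k$.

*Step 1: the zeros.* Fix $a'\in(a,2k+1)$. Let $q>0$ be small, and put $Q=q^{2k}$ and $\gamma=Q^{a'}$. Define the *low nodes*

$$\theta_{j,i}=q^{2kj-(2k+2)i}\quad(1\le i\le k),\qquad \zeta_{j,i}=\theta_{j,i}/q\quad(1\le i<k).$$

Reducing the exponents modulo $2k$ shows that these are distinct powers of $q$. Put $\Theta_j=\prod_i\theta_{j,i}$ and $Z_j=\prod_i\zeta_{j,i}$, with $Z_j=1$ if $k=1$. Define the *high nodes* by

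$$z_j=1-\eta_j,\qquad \eta_j^3=\gamma\,\theta_{j+1,1}Z_{j+1}Z_j^3.\tag{9}$$

As functions of $j$, the numbers $\Theta_j$, $Z_j$ and $\eta_j$ are proportional to $Q^{kj}$, $Q^{(k-1)j}$ and $Q^{(4k-3)j/3}$. For small $q$ we have $\eta_{j+1}\le\eta_j/2$. We use only indices $j\ge j_0$, where $j_0$ is chosen after $q$ so that all low nodes and all $\eta_j$ are below $1/4$, and

$$\Theta_j^3\le q\eta_j,\qquad \Theta_jZ_j\le\eta_j.\tag{10}$$

We number the cycles from $n_0=2j_0$. Let $p_n$ have degree $k$, value $1$ at zero, and zero set $X_n$, where

$$X_{2j}=\{\theta_{j,1},\dots,\theta_{j,k}\},\qquad X_{2j+1}=\{\zeta_{j,1},\dots,\zeta_{j,k-1},z_j\}.$$

Say that $y$ is *good for $n$* if the points of $X_n$ strictly interlace the $k+1$ points of $X_{n+1}\cup\{y\}$. Since

$$\theta_{j+1,i}<\theta_{j,i}<\zeta_{j,i}<\theta_{j+1,i+1}=\theta_{j,i}/q^2,$$

the point $\theta_{j+1,1}$ is good for $2j$, and every $z_i$ with $i>j$ is good for $2j+1$.

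Distinct low nodes satisfy $|x-y|\asymp\max(x,y)$. Let $G_n(x)=\prod\max(1,x/y)\ge1$, the product being over the low nodes $y\in X_n$. At a low node $x$,

$$|p_n(x)|\asymp G_n(x)\quad(x\notin X_n),\qquad |p_n'(x)|\asymp G_n(x)/x\quad(x\in X_n).\tag{11}$$

At the high nodes,

$$|p_{2j}(z_i)|\asymp\frac1{\Theta_j},\qquad |p_{2j+1}(z_i)|\asymp\frac{\eta_j}{Z_j}\quad(i>j),\qquad |p_{2j+1}'(z_j)|\asymp\frac1{Z_j}.\tag{12}$$

*Step 2: a backward recursion.* We construct signed measures $\sigma_n$, finitely supported in $\bigcup_{m>n}X_m$, which will equal $p_n\rho_n$. Given $\sigma_{n+1}$, put $\tau_n=\sigma_{n+1}/p_n^3$ and

$$\sigma_n=\frac{\tau_n}{p_{n+1}}+\sum_{x\in X_{n+1}}\frac{\delta_x}{p_{n+1}'(x)}\int\frac{d\tau_n(\lambda)}{x-\lambda}.\tag{13}$$

Then

$$p_{n+1}p_n^3\sigma_n=\sigma_{n+1},\qquad \int f\,d\sigma_n=0\quad(\deg f<k),\tag{14}$$

the second relation following from the partial fraction expansion of $f/p_{n+1}$.

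We also need $p_n\sigma_n\ge0$. If $p_{n+1}\sigma_{n+1}\ge0$, this holds off $X_{n+1}$. An atom of $\tau_n$ at $y$ contributes to Eq. 13 the masses $\tau_n(\{y\})/W'$ at the zeros of $W=(\lambda-y)p_{n+1}$. These masses alternate in sign, and the one at $y$ has the sign of $p_n(y)$. If $y$ is good for $n$, all of them therefore have the sign of $p_n$. It is thus enough that good points dominate each integral in Eq. 13.

*Step 3: the estimates.* Put $M_j=|\sigma_{2j}|(\text{high})/Z_j$. We show by backward induction that, for a suitable $C_0$ and all small $q$,

$$p_{2j}\sigma_{2j}\ge0,\qquad M_j>0,\qquad |\sigma_{2j}|(\text{low})\le C_0M_j.\tag{15}$$

Assume Eq. 15 for $j+1$. Write $y=\theta_{j+1,1}$ and $M=M_{j+1}/\gamma$.

Consider first $n=2j+1$. Eqs. 9, 11 and 12 give

$$|\tau_n|(\text{high})\asymp M/y,\qquad |\tau_n|(\text{low})\lesssim C_0\gamma M.$$

Let $x\in X_{2j+2}$, so that $x\ge y$. The high atoms are all good, and they contribute a quantity of modulus $\asymp M/y$ to the integral in Eq. 13. The low atoms contribute $O(C_0\gamma M/y)$. For small $q$ the signs are therefore correct, and

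$$|\sigma_{2j+1}(\{x\})|\asymp\frac{Mx}{y\,G_{2j+2}(x)}.$$

This is $\asymp M$ at $x=y$. It is $\lesssim M$ at the other points of $X_{2j+2}$, because $G_{2j+2}(x)\ge x/y$. The remaining low atoms of $\sigma_{2j+1}$ have total variation $\lesssim C_0\gamma M$. Its high atoms have total variation $\lesssim M\Theta_{j+1}/y\le M$.

Now take $n=2j$. We have $G_{2j}(y)=1$, while $G_{2j}\ge q^{-2}$ at the other points of $X_{2j+2}$. Using Eq. 10, we get

$$\tau_n(\{y\})\asymp M,\qquad |\tau_n|(\text{low}\setminus\{y\})\lesssim(C_0\gamma+q)M,\qquad |\tau_n|(\text{high})\lesssim q\eta_jM.\tag{16}$$

For each $x\in X_{2j+1}$, including $x=z_j$, the good point $y$ contributes $\asymp M/x$ to the integral in Eq. 13. All other atoms together contribute $O((C_0\gamma+q)M/x)$; here we use $|z_j-z_i|\asymp\eta_j$ for $i>j$. For small $q$ the signs are again correct, and Eqs. 11–13 give

$$|\sigma_{2j}(\{z_j\})|\asymp Z_jM,\qquad |\sigma_{2j}|(\text{high})\asymp Z_jM,\qquad |\sigma_{2j}|(\text{low})\lesssim M.\tag{17}$$

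Once $C_0\gamma+q$ is small, the constants in Eq. 17 do not depend on $C_0$. We may therefore fix $C_0$ first and $q$ afterwards. This proves Eq. 15 for $j$, together with $M_j\asymp M_{j+1}/\gamma$.

To start the induction at any $j_1>j_0$, use Eq. 13 with $\tau_{2j_1}$ equal to the unit mass at $\theta_{j_1+1,1}$. Both $p_{2j_1}$ and $p_{2j_1+1}$ are positive there, and Eq. 16 holds with $M=1$.

*Step 4: passage to the limit.* Rescale all the $\sigma_n$ so that $M_{j_0}=1$. Then

$$(\gamma/C_1)^{j-j_0}\le M_j\le(C_1\gamma)^{j-j_0}\qquad(j_0\le j\le j_1).$$

Define $\rho_{n_0}=\sigma_{n_0}/p_{n_0}\ge0$ and $\rho_{n+1}=p_n^4\rho_n$. By Eq. 14, $p_n\rho_n=\sigma_n$ and Eq. 3 holds for $n_0\le n\le2j_1$.

At a low node $x\notin X_m$ we have $|p_m(x)|\gtrsim1$. At $z_j$ we have $|p_{2j}(z_j)|\gtrsim1$, and Eqs. 10 and 12 give $|p_{2i}(z_j)p_{2i+1}(z_j)|\gtrsim1$ for $i<j$. Dividing the masses found in Step 3 by $|p_n|\prod_{m<n}p_m^4$, we obtain

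$$\rho_{n_0}(X_{2j+1}\cup X_{2j+2})\lesssim(C_2\gamma)^{j-j_0}.\tag{18}$$

Eqs. 12 and 17 also give, for $j\le j_1$,

$$\rho_{2j+1}(\{z_j\})=|p_{2j}(z_j)|^3\,|\sigma_{2j}(\{z_j\})|\gtrsim\frac{Z_j}{\Theta_j^3}\,(\gamma/C_1)^{j-j_0}.\tag{19}$$

Both bounds are uniform in $j_1$. We require $q$ to be so small that $C_2Q^{a'-a}<1$ and $Q^{a'-2k-1}>C_1$.

Let $j_1\to\infty$. The bound in Eq. 18 is summable, so a subsequence of the measures $\rho_{n_0}$ converges in total variation. For the limit, Eq. 3 holds for every $n\ge n_0$, and Eqs. 18 and 19 hold for every $j\ge j_0$. By Eq. 19 each $\rho_n$ has infinitely many atoms. The scheme therefore never terminates, and it selects exactly the polynomials $p_n$.

The nodes in Eq. 18 are at least $Q^{j+1}$, so $\int\lambda^{-a}d\rho_{n_0}<\infty$. Since $Z_j/\Theta_j^3$ is proportional to $Q^{-(2k+1)j}$, the right side of Eq. 19 tends to infinity.

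Finally, let $A$ be multiplication by $\lambda$ on $L^2(\rho_{n_0})\cong\ell^2$. Start from the function $\lambda^{-1}$ for MPE, or $\lambda^{-3/2}$ for RRE. Eq. 8 completes the proof. □

## 6 Early Stopping in Image Reconstruction

Now let $b=Ax^\dagger+\xi$, where $x^\dagger$ is the true image and $\xi\in H$ is arbitrary. In the model of Section 3.1, $\xi=K^*(y-Kx^\dagger)$. A fixed point need not exist. With $d=x_0-x^\dagger$, the EM error is

$$F^m(x_0)-x^\dagger=J^md+\varphi_m(A)\xi,\qquad \varphi_m(\lambda)=\frac{1-(1-\lambda)^m}{\lambda}.$$

Denote the bias by $\beta_m=\|J^md\|$ and the noise error by $\varepsilon_m=\|\varphi_m(A)\xi\|$.

For a first order squared scheme, we measure progress by the accumulated steplength $S_n=\sum_{j<n}t_j$. Let $n(m)$ be the largest $n$ with $S_n\le12m$.

**Theorem 6.1.** *Suppose that all steplengths are moderate. For every integer $m\ge1$,*

$$\|x_{n(m)}-x^\dagger\|\le6\beta_m+72\varepsilon_m.\tag{20}$$

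*If $x_0$ and $x^\dagger$ are fixed and $\xi$ is random, with $E\xi=0$ and $E\|\xi\|^2<\infty$, then*

$$E\|x_{n(m)}-x^\dagger\|^2\le C\,E\|F^m(x_0)-x^\dagger\|^2,\qquad C=6^2+72^2.$$

*Proof.* Write $n=n(m)$, $\beta=\beta_m$ and $\varepsilon=\varepsilon_m$. Put $c=1/(6m)$ if $S_n\ge6m$, and $c=1/(3m)$ otherwise. In both cases $cS_n\le2$. Let $\Pi$ be the spectral projection of $A$ on $(0,c]$, and let $\Pi'=I-\Pi$.

For $\lambda\le c$ we have $(1-\lambda)^m\ge2/3$ and $\varphi_m(\lambda)\ge2m/3\ge1/(9c)$. For $\lambda>c$ we have $\lambda\varphi_m(\lambda)\ge c\varphi_m(c)\ge1/9$. Consequently,

$$\|\Pi d\|\le\tfrac32\beta,\qquad \|\Pi\xi\|\le9c\varepsilon,\qquad \|A^{-1}\Pi'\xi\|\le9\varepsilon.$$

With $P(\lambda)=\prod_{j<n}(1-t_j\lambda)^2$ and $R(\lambda)=(1-P(\lambda))/\lambda$, we have $x_n-x^\dagger=P(A)d+R(A)\xi$. On $(0,c]$ each factor $1-t_j\lambda$ has modulus at most one, so $|P|\le1$ and $|R|\le2S_n\le4/c$. Thus

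$$\|\Pi(x_n-x^\dagger)\|\le\tfrac32\beta+36\varepsilon.\tag{21}$$

Let $\rho_j$ be the spectral measure of $r_j$, and put $B=\frac32\beta+9\varepsilon$. Since $r_0=\xi-Ad$, the same bound on the factors gives $\rho_j((0,c])\le c^2B^2$ for $j\le n$. We claim that

$$\int_{\lambda>c}\lambda^{-2}\,d\rho_n\le9B^2.\tag{22}$$

Suppose first that $S_n<6m$, so that the next step is long: $t_n>6m$. Then $t_n\lambda-1\ge1$ for $\lambda>c$. The first inequality in Eq. 6 gives $\rho_n((c,1])\le\rho_n((0,c])\le c^2B^2$, and Eq. 22 follows.

Suppose next that $S_n\ge6m$. Let $\omega$ be nonincreasing with values in $[0,1]$, and take $\chi_j$ from Lemma 4.2. As in Lemma 3.1, $\int\omega\chi_j\,d\rho_j\le0$. Since $\chi_j\ge-2t_j^2$, the part of this integral over $\lambda>c$ is at most $2t_j^2c^2B^2$. Hence, for $j<n$,

$$\int_{\lambda>c}\omega\lambda^{-2}d\rho_{j+1}\le\int_{\lambda>c}\omega(1-\lambda)^{t_j/3}\lambda^{-2}d\rho_j+2t_j^2c^2B^2.$$

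Iterate this inequality, and use $S_n/3\ge2m$ and $\sum_{j<n}t_j^2c^2\le4$. The left side of Eq. 22 is then at most

$$\|J^m(A^{-1}\Pi'\xi-\Pi'd)\|^2+8B^2\le(9\varepsilon+\beta)^2+8B^2\le9B^2.$$

This proves the claim.

Since $\Pi'(x_n-x^\dagger)=A^{-1}\Pi'(\xi-r_n)$, its norm is at most $9\varepsilon+3B$. Adding Eq. 21 gives Eq. 20. The last assertion follows from the Cauchy–Schwarz inequality and the identity $E\|F^m(x_0)-x^\dagger\|^2=\beta_m^2+E\varepsilon_m^2$. □

No stopping rule gives such a bound for SqMPE$k$ or SqRRE$k$ with $k\ge2$. Take $A=\operatorname{diag}(1,\delta)$, $x_0=0$, $x^\dagger=(1,0)$ and $\xi=(0,\pm\delta)$. One EM step has bias $0$ and noise error $\delta$. The squared scheme terminates at $(1,\pm1)$ in its first cycle, so every one of its iterates has error $1$.

## 7 Discussion

The thresholds come from a count of degrees. A squared cycle multiplies the spectral measure by a polynomial of degree $4k$, whereas Eq. 3 involves moments only up to degree $2k-1$. The difference, $2k+1$, is the power of $\lambda$ that relates $\rho_n$ to the critical source norm. For SqRRE1, the residual and the RRE weighting together supply the factor $\lambda^3$, so no assumption on $e_0$ is needed.

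The distinction between SqMPE1 and the other two first order schemes agrees with the tomography experiment of [10]. Our theorems do not cover that experiment, because the Poisson EM mapping is nonlinear and its Jacobian is generally not symmetric.

There are three further limitations. The operator in Theorem 5.1 has eigenvalues accumulating at both $0$ and $1$; for compact operators we have proved only the one-cycle instability of Section 5.1. The constants in Theorem 6.1 have not been optimized. Finally, that theorem converts a stopping index for EM into one for SQUAREM, but it does not choose the index from the data.

## 8 Summary and Conclusions

For self-adjoint linear EM mappings, the exact source exponents for guaranteed convergence are $k-1$ for SqRRE$k$ and $k-\frac12$ for SqMPE$k$. SqRRE1 is therefore the only member of either family that converges whenever a fixed point exists. It shares this property with SqHyb1 and with the steplength $\|r_n\|/\|v_n\|$. On these mappings, all three are at least as close to the fixed point as EM at equal cost. When stopped by accumulated steplength, they also retain the regularizing effect of EM up to an absolute constant.
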